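# How Many Loops Does Sharded Validation Need Under a Byzantine Majority?

Claude

*Autonomous unpublished manuscript*

***Abstract*—BIT-FL validates the local models of a federated learning round in small shards, and passes disputed models to further shards in successive loops. It assumes an honest majority. This paper asks how much resilience the loops themselves can buy. We consider $n$ validators and $\Theta(n)$ models, with black-box validation, a common ledger, and only public randomness. Except with probability $1/n$, all honest validators must learn all verdicts. Let a fixed fraction $R\in[1/2,1)$ of the validators be corrupted statically, and put $k=\lfloor 1/(1-R)\rfloor$. We prove that the optimal load of $\Theta(\log n)$ validations per validator is reached in $k$ loops and no fewer. Thus $r$ loops give this load exactly when $R<r/(r+1)$. For every $r<k$, we determine the optimal load up to polylogarithmic factors. In particular, dropping one loop raises it to $\tilde\Theta(n^{2/(k(k-1))})$. If the adversary may corrupt between loops, then $O(\log\log n)$ loops give load $O(\log n\log\log n)$. For that adversary we also find the optimal exponent for every fixed number of loops, provided $1/(1-R)$ is not an integer.**

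***Index Terms*—Blockchain, federated learning, sharding, Byzantine majority, round complexity.**

## I. Introduction

In blockchain-enabled federated learning, validators decide which local models enter the global aggregate. Evaluating a model is expensive, so Ying et al. [1] divide the validators of their framework BIT-FL into shards that work in parallel. If a shard's vote is inconclusive, the model moves to the next shard in a new *loop*.

A verdict in BIT-FL is determined by a public dataset. Any validator can therefore settle any one dispute herself, however many others are malicious. An honest majority is needed only to save work, and loops might save that work instead.

### A. Motivation

Suppose that a fraction $R\ge 1/2$ of $n$ validators is malicious, and that there are $\kappa=\Theta(n)$ models. This is the natural scale, since BIT-FL splits its recruits into trainers and validators in a fixed proportion. *How many loops are needed before sharding works again, and what does it cost to use fewer?*

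The adversary can now make every shard's vote inconclusive, and adding shards to a vote does not reveal the truth. However, each convincing lie uses up a fixed share of a shard's members. After enough lies, the shard has too few unexposed adversaries to tell another. A shard that has caused disputes thus becomes a good judge of other disputes. The difficulty is to use it in this way *before* its own disputes are settled.

Table I compares the resulting bounds with earlier ones. Throughout, $R\in[1/2,1)$ is fixed and
$$k=\lfloor 1/(1-R)\rfloor\ge2,\qquad\text{so that}\qquad \tfrac1{k+1}<1-R\le\tfrac1k .$$

**TABLE I. Validations per validator for $\kappa=\Theta(n)$**

| Source | Corruption | Public coins | Loops | Load |
|---|---|---|---|---|
| [3] | mobile | no | $2$ | $\tilde O(\sqrt n)$ |
| [3] | mobile | no | $O(\log n)$ | polylog, expected |
| [3] | mobile | no | $O(\log^2 n)$ | polylog |
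| Theorem 1 | static | yes | $k$ | $\Theta(\log n)$ |
| Theorem 2 | static | yes | $r<k$ | $\tilde\Theta(n^{1/x(r,k)})$ |
| Theorem 3 | between loops | yes | $O(\log\log n)$ | $O(\log n\log\log n)$ |

The first two rows use point-to-point messages. The others use broadcast.

### B. Contributions

All results concern black-box validation with a common ledger and only public coins, as defined in Section IV.

- *Relay Procedure:* Against static corruption, $k$ loops achieve the optimal load $\Theta(\log n)$. Each loop after the first costs at most two validations per validator.
- *Pooling Procedure:* Against static corruption, $r<k$ loops achieve load $\tilde O(n^{1/x(r,k)})$. Here $x(r,k)$ is the value of a finite-dimensional optimization problem, which we solve for $r=1,2,3$ and $r=k-1$.
- *Matching Lower Bound:* For $r<k$, every $r$-loop protocol has load $\Omega(n^{1/x(r,k)})$, whether or not it uses shards or votes.
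- *Resampling Procedure:* Against corruption between loops, $O(\log\log n)$ loops give polylogarithmic load. When $1/(1-R)$ is not an integer, no constant number of loops does so, and we find the exponent for each constant.

### C. Organization

Sections II and III cover earlier work and tools. Section IV fixes the model, Section V describes the procedures, and Section VI states their guarantees. Section VII evaluates the exponents, and Section VIII concludes. Longer proofs are in the appendices.

## II. Related Works

*Escalating Committees:* YODA [7], GearBox [5], Reticulum [6] and BIT-FL [1] consult more validators when a small committee is inconclusive. All assume a global honest majority. The need for logarithmic shard sizes is well known [8], and the easy lower bound in Theorem 1 is a version of it.

*Byzantine Download:* Our task is the Download problem of Augustine et al. [2], with verdicts as the input bits. For static corruption and public coins, they obtain near-optimal load at every fixed $R<1$, using public committees and blacklisting. The closest work on rounds is [3]. It gives the protocols in Table I and a lower bound for a single round. We borrow its device of keeping only frequently reported strings and separating them by a decision tree. Its protocols need no public coins, so ours do not subsume them. We know of no earlier constant-round protocol with polylogarithmic load under a faulty majority, and of no polynomial lower bound for randomized protocols with two or more rounds.

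*Trusted Spot Checks:* Hofmeister et al. [4] show that $\lfloor s/u\rfloor$ trusted computations are necessary and sufficient for a group with $s$ malicious and $u$ honest workers. This is the count behind Lemma 3(a), and our adversary extends their symmetrization attack to many loops. Meister and Valiant [9] combine overlapping reports from a mostly unreliable crowd with a few verified values.

Two further ideas are classical. Chains of testers appear in fault diagnosis [10]. Adversaries that keep a nearly independent set of candidates, and the resulting $\log\log n$ behavior, appear in parallel maximum finding [11].

## III. Preliminaries

We write $[\kappa]=\{1,\dots,\kappa\}$ and take $n$ sufficiently large. Hidden constants may depend on $R$, on the bounds for $\kappa/n$, and on $r$ when $r$ is fixed. Tildes hide powers of $\log n$.

### A. Concentration Inequalities

A sum $Y$ of independent indicators satisfies the Chernoff bound $\Pr[Y\le \mathbb EY/2]\le e^{-\mathbb EY/8}$. By Hoeffding's inequality [13], the mean of $\varsigma$ samples drawn without replacement from a $\{0,1\}$-valued population falls at least $\Delta$ below the population mean with probability at most $e^{-2\varsigma\Delta^2}$.

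### B. Spread Families

**Definition 1.** Put $c=\frac12(8k^2)^{-k}$, and let $|I|=D$. A family of $N$ subsets of $I$, each of size at most $L$, is *spread* if the following holds. Whenever $1\le a\le k$, $J\subseteq I$, $k\le|J|\le 2kD/L$ and
$$\mu:=cN(L|J|/D)^a\ge12|J|\ln D,$$
at least $\mu$ of the sets contain $a$ or more elements of $J$.

**Lemma 1.** Spread families exist for all $N$ and all $k\le L\le D$.

*Proof.* Form each set from $L$ independent uniform draws. Given $J$ and $a$, split $J$ into $a$ parts of size at least $|J|/(2k)$, and split the draws into $a$ groups of size at least $L/(2k)$. Put $w=L|J|/(4k^2D)\le1$. The $i$th group meets the $i$th part with probability at least $1-e^{-w}\ge w/2$, independently over $i$.

The expected number of sets with at least $a$ elements of $J$ is therefore at least $N(w/2)^a\ge2\mu$. It falls below $\mu$ with probability at most $e^{-\mu/4}\le D^{-3|J|}$. The sum over $a$ and $J$ is at most $k\sum_{d\ge k}D^{-2d}<1$. □

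We fix one spread family in advance for each choice of parameters.

### C. Patterns and Barriers

**Definition 2.** A *pattern* is a vector $b=(b_1,\dots,b_j)$ of nonnegative integers with $j\le r-1$. Its *weight* is $|b|=\sum_i b_i$. Given $u\in\mathbb R_{\ge0}^{r-1}$, put
$$\sigma_i(b)=i-\sum_{l\le i}(b_l-1)u_l .$$
The pattern is *blocked* if $\sigma_i(b)\le0$ for some $1\le i\le j$. The vector $u$ is a *barrier* if it blocks every pattern of length $r-1$ and weight $k-1$. For $1\le r<k$, define
$$x(r,k)=r+\min\{u_1+\dots+u_{r-1}: u\text{ is a barrier}\}.\tag{1}$$

In particular, $x(1,k)=1$. The barriers form a closed set containing the constant vector $u_j=(r-1)/(k-r)$. Hence the minimum exists, and $r\le x(r,k)\le r+(r-1)^2/(k-r)$.

Lowering entries or appending zeros keeps an unblocked pattern unblocked. Consequently, *under a barrier every unblocked pattern has weight at most $k-2$.*

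Informally, $b_j$ counts the lies told in a shard in loop $j$, and $u_j$ measures how many disputes the adversary abandons in that loop. The inequality $\sigma_j>0$ says that shards with this history outnumber the remaining disputes.

## IV. System Model and Threat Model

### A. System Overview

We study one training round. The models $1,\dots,\kappa$ have unknown verdicts $y\in\{0,1\}^\kappa$. *Validating* model $s$ reveals $y_s$, and this is the only access to $y$. In particular, succinct proofs of correct evaluation are outside the model.

A *loop* has three steps.

1. Fresh public coins are drawn.
2. Each validator validates some models, possibly choosing them adaptively.
3. Each validator posts a message of any length on a ledger that everyone sees identically.

There is no other communication or randomness. After the last loop, each validator outputs a vector of verdicts.

We take the coins and the ledger as given. With synchrony and signatures, authenticated broadcast provides such a ledger for any number of faults [12]. Its communication rounds involve no validation and are not counted as loops.

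### B. Threat Model

The adversary is computationally unbounded, knows $y$, and corrupts at most $Rn$ validators. It sees the coins when they are drawn, and it sees the honest posts of a loop before making its own.

- *Static Corruption:* The corrupted set is chosen before any coins are drawn.
- *Adaptive Corruption:* The set may also be enlarged between loops, before the next coins are drawn.

### C. Design Objectives

A protocol *fails* if some validator who is never corrupted outputs a vector other than $y$. Its *load* is the worst-case total number of validations made by a validator who follows it.

**Definition 3.** $L_r$ is the least load of an $r$-loop protocol that fails with probability at most $1/n$ for every $y$ and every static adversary. $L_r^{\rm ad}$ is the same quantity for adaptive adversaries.

## V. Framework Illustration

### A. Forks and Closed Models

Put $\Delta=1-R-\frac1{k+1}$ and $\varsigma=\lceil\Delta^{-2}\ln n\rceil$. The public coins select $H=\lfloor n/\varsigma\rfloor$ disjoint uniformly random shards of size $\varsigma$. A shard is *good* if more than $\varsigma/(k+1)$ of its members are honest.

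When a model is *assigned* to a shard, the members validate it and post their votes. A missing vote counts as $0$. If a shard is assigned the same model again, its earlier votes stand.

Let $A$ be the set of models assigned to a shard so far, and let $s\in A$. A member's *record up to $s$* lists her votes on $A\cap[1,s]$, ordered by model index rather than by time. A record is *heavy* if more than $\varsigma/(k+1)$ members have it.

**Definition 4.** The shard *forks at $s$* if two heavy records up to $s$ differ only in the vote on $s$.

All models start *open*. A model becomes permanently *closed* at the end of a loop in either of two cases:

- Everyone was instructed to validate it in that loop. Such validations do not enter the records.
- Some shard that was assigned it in that loop does not fork at it.

The verdict of a closed model need not be known yet. It is only determined by the verdicts of smaller models.

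### B. Relay Procedure

An open model is *held* by the shard to which it was last assigned. A shard is *active* if it holds a model.

**Algorithm 1 (Relay).**

1. In loop 1, cut $[\kappa]$ into $H$ consecutive intervals of size at most $\lceil\kappa/H\rceil$. Assign the $i$th interval to the $i$th shard.
2. In each of loops $2,\dots,k$, list the active shards, if any, in order as $C_1,\dots,C_p$. Let $s_i$ be the smallest model held by $C_i$. Everyone validates $s_1$, and $s_{i+1}$ is assigned to $C_i$ for each $i<p$.

### C. Pooling Procedure

With fewer than $k$ loops, some shards must be made to fork several times in one loop. Overlapping assignments achieve this.

Let $2\le r<k$, and put
$$M=\kappa^{1/x(r,k)},\qquad L=\lceil M\ln^{r+2}n\rceil,\qquad \ell=\lceil\log_2\kappa\rceil .$$
A *job of depth $j$* consists of a set $I$ of open models and disjoint *pools* $P_b$ of shards, indexed by $b\in\{0,\dots,k-1\}^j$. The only job of depth $0$ has $I=[\kappa]$ and one pool of $\lfloor H/2\rfloor$ shards. The other shards form a reserve.

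**Algorithm 2 (Pooling).** In loop $j+1$, treat each job of depth $j$ by the first rule that applies.

1. If $|I|\le L$, everyone validates $I$.
2. If $j=r-1$, choose $b$ with $|b|=k-1$ and $|P_b|\ge|I|$. Assign the models of $I$ to distinct shards of $P_b$.
3. Otherwise, do the following.
   - Split $I$ among $\lceil|I|/L\rceil$ unused reserve shards, giving each at most $L$ models.
   - Divide each $P_b$ as evenly as possible into parts $P_{b,a,i}$, where $0\le a<k$ and $1\le i\le\ell$. Assign to each part a spread family on $I$, one set per shard.
   - After the votes, cut the still-open models of $I$, in increasing order, into pieces $I_0,I_1,I_2,\dots$ of sizes $L,2L,4L,\dots$. The last piece may be shorter.
   - Make each piece a job of depth $j+1$. The pools of $I_0$ are empty. For $i\ge1$, the pool of $I_i$ with index $(b,a)$ consists of the shards of $P_{b,a,i}$ that were just assigned at least $a$ models of $I_{i-1}$.

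Thus each piece is judged by shards whose new lies concerned the preceding piece.

### D. Resampling Procedure

An adaptive adversary can refill a shard, so this procedure uses each shard only once. Put
$$\beta=\frac{k}{k-1},\qquad z(r,k)=1+\beta+\dots+\beta^{r-1}.$$
Let $M=\kappa^{1/z(r,k)}$ and $L=\lceil KM\ln n\rceil$, where $K$ is a large constant independent of $r$.

**Algorithm 3 (Resampling).** In each loop, let $I$ be the set of open models. If $|I|\le L$, everyone validates $I$. Otherwise, draw new shards with empty records. Assign a spread family on $I$ to $\lfloor H/2\rfloor$ of them. Split $I$ among $\lceil|I|/L\rceil$ of the others, giving each at most $L$ models.

## VI. Theoretical Analysis

### A. Analysis of Relay Procedure

**Lemma 2.** If the shards are drawn after the corrupted set is fixed, they are all good except with probability $H/n^2$.

*Proof.* By Hoeffding's inequality, each shard fails to be good with probability at most $e^{-2\varsigma\Delta^2}\le n^{-2}$. □

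**Lemma 3.**

(a) At any time, a shard forks at no more than $k-1$ models.

(b) A fork at $s$ persists as long as the shard is assigned only models larger than $s$.

(c) Suppose that all shards are good while in use and that all models are closed. Then $y$ can be computed from the ledger, the coins, and the verdicts of the models that everyone validated.

*Proof.* (a) Prefixes of heavy records are heavy, so the heavy records form a binary tree. Forks at $f$ models give at least $f$ nodes with two children, and hence at least $f+1$ leaves. Distinct leaves belong to disjoint sets of more than $\varsigma/(k+1)$ members. Thus $f+1\le k$.

(b) The records up to $s$ do not change.

(c) Compute $y_1,y_2,\dots$ in order. Suppose that $s$ was closed by a shard, and consider its records at the end of that loop. The verdicts $y_1,\dots,y_{s-1}$ determine the honest members' record before $s$. Its extension by $y_s$ is heavy because the shard is good. Its other extension is not heavy because there is no fork at $s$. This identifies $y_s$. □

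**Theorem 1 (Optimal Load in $k$ Loops).** If all shards stay good, Algorithm 1 lets every honest validator compute $y$, with load at most $\lceil\kappa/H\rceil+2(k-1)$. For $\kappa=\Theta(n)$ and static corruption, $L_r=\Theta(\log n)$ for every $r\ge k$.

*Proof.* See Appendix A. □

**Remark 1.** By Lemma 3(c), an outside observer can also recover all $\kappa$ verdicts. She need only repeat the at most $k-1$ validations that everyone performs.

### B. Analysis of Pooling Procedure

**Theorem 2 (Optimal Load in Fewer Loops).** Let $\kappa=\Theta(n)$, $1\le r<k$ and $x=x(r,k)$. Under static corruption,
$$L_r=\Omega(n^{1/x})\qquad\text{and}\qquad L_r=O(n^{1/x}\log^{2r+1}n).$$
Moreover, an $r$-loop protocol with load $o(n^{1/x})$ fails with probability at least $1/4-o(1)$ for some input and some static adversary.

*Proof.* Appendix B gives the upper bound and Appendix C the lower bound. □

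**Corollary 1 (Resilience of $r$ Loops).** Fix $r$ and $R\in[1/2,1)$, and let $\kappa=\Theta(n)$. If $R<r/(r+1)$, then $L_r=\Theta(\log n)$. Otherwise, $L_r=n^{\Omega(1)}$.

*Proof.* The inequality $R<r/(r+1)$ is equivalent to $k\le r$. □

**Lemma 4.** For $k\ge2$, $k\ge3$ and $k\ge4$ respectively,
$$x(k-1,k)=\binom k2,\qquad x(2,k)=2+\frac1{k-2},\qquad x(3,k)=3+\frac{k-1}{\lfloor (k-2)^2/4\rfloor}.$$

*Proof.* See Appendix D. □

### C. Analysis of Resampling Procedure

**Theorem 3 (Adaptive Corruption).** Let $\kappa=\Theta(n)$.

(a) For fixed $r$, $L_r^{\rm ad}=O(n^{1/z(r,k)}\log n)$.

(b) For $r=1+\lceil\log_\beta\log_2\kappa\rceil$, $L_r^{\rm ad}=O(\log n\log\log n)$.

(c) If $r$ is fixed and $1/(1-R)$ is not an integer, then $L_r^{\rm ad}=\Omega(n^{1/z(r,k)})$.

*Proof.* See Appendix E. □

## VII. Performance Evaluation

This evaluation is analytical; no experiments were run. Table II follows from Theorems 1 and 2 and Lemma 4.

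**TABLE II. Optimal load under static corruption (powers of $n$ are up to polylogarithmic factors)**

| Malicious fraction | 1 loop | 2 loops | 3 loops | 4 loops | 5 loops |
|---|---|---|---|---|---|
| $1/2\le R<2/3$ | $n$ | $\log n$ | $\log n$ | $\log n$ | $\log n$ |
| $2/3\le R<3/4$ | $n$ | $n^{1/3}$ | $\log n$ | $\log n$ | $\log n$ |
| $3/4\le R<4/5$ | $n$ | $n^{2/5}$ | $n^{1/6}$ | $\log n$ | $\log n$ |
| $4/5\le R<5/6$ | $n$ | $n^{3/7}$ | $n^{1/5}$ | $n^{1/10}$ | $\log n$ |

Under adaptive corruption with $1/2<R<2/3$, the optimal load for fixed $r$ is instead $\tilde\Theta(n^{1/(2^r-1)})$.

Algorithm 1 is fully explicit. Algorithms 2 and 3 use probabilistically constructed families with large constants, and serve to identify the exponents.

## VIII. Conclusion

Given a ledger and public coins, loops can replace the honest majority in sharded validation. Against static corruption, $r$ loops support logarithmic load exactly below the fraction $r/(r+1)$. At and above that fraction, (1) gives the optimal exponent. The exponents remain open when validators also have secret coins, when there is no ledger, and when $\kappa$ is not proportional to $n$.

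## References

[1] C. Ying et al., "BIT-FL: Blockchain-enabled incentivized and secure federated learning framework," *IEEE Trans. Mobile Comput.*, doi: 10.1109/TMC.2024.3477616.

[2] J. Augustine, J. Biju, S. Meir, D. Peleg, S. Ramachandran, and A. Thiruvengadam, "Byzantine resilient computing with the cloud," arXiv:2309.16359.

[3] J. Augustine, S. Chatterjee, V. King, M. Kumar, S. Meir, and D. Peleg, "Distributed download from an external data source in faulty majority settings," arXiv:2412.19649.

[4] C. Hofmeister, L. Maßny, E. Yaakobi, and R. Bitar, "Byzantine-resilient gradient coding through local gradient computations," arXiv:2401.02380.

[5] B. David, B. Magri, C. Matt, J. B. Nielsen, and D. Tschudi, "GearBox: Optimal-size shard committees by leveraging the safety-liveness dichotomy," in *Proc. ACM CCS*, 2022.

[6] Y. Xu, J. Zheng, B. Düdder, T. Slaats, and Y. Zhou, "A two-layer blockchain sharding protocol leveraging safety and liveness for enhanced performance," in *Proc. NDSS*, 2024.

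[7] S. Das, V. J. Ribeiro, and A. Anand, "YODA: Enabling computationally intensive contracts on blockchains with Byzantine and selfish nodes," in *Proc. NDSS*, 2019.

[8] Z. Avarikioti, A. Desjardins, L. Kokoris-Kogias, and R. Wattenhofer, "Divide and scale: Formalization and roadmap to robust sharding," arXiv:1910.10434.

[9] M. Meister and G. Valiant, "A data prism: Semi-verified learning in the small-alpha regime," in *Proc. COLT*, 2018.

[10] F. P. Preparata, G. Metze, and R. T. Chien, "On the connection assignment problem of diagnosable systems," *IEEE Trans. Electron. Comput.*, vol. EC-16, 1967.

[11] L. G. Valiant, "Parallelism in comparison problems," *SIAM J. Comput.*, vol. 4, 1975.

[12] D. Dolev and H. R. Strong, "Authenticated algorithms for Byzantine agreement," *SIAM J. Comput.*, vol. 12, 1983.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

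## Appendix A: Proof of Theorem 1

*Upper bound.* We show that the following hold after loop $j$.

1. The models held by a shard are smaller than those held by any later shard.
2. An active shard forks at every model it holds, and at $j-1$ or more models smaller than all of these.

Both hold after loop 1. In loop $j+1$, inactive shards receive nothing and stay inactive. The active shard $C_i$ gives up $s_i$ and receives at most $s_{i+1}$. That model is larger than everything $C_i$ held, and smaller than everything later shards hold afterwards. This preserves the first statement.

By Lemma 3(b), the forks counted for $C_i$ persist. Its fork at $s_i$ now lies below everything it holds. If $s_{i+1}$ stays open, then $C_i$ forks there too. This preserves the second statement.

A shard that is active after loop $k$ would have $k$ forks, contrary to Lemma 3(a). So all models are closed, and Lemma 3(c) applies. Each loop after the first costs at most two validations. Lemma 2 now gives $L_k=O(\log n)$.

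*Lower bound.* Take a protocol with any number of loops, failure probability at most $1/n$, and load $L\le\ln n$. Run it on $y=0$ without corruptions, and choose $t\in[\kappa]$ uniformly. With probability at least $1/2-1/n$, everyone outputs $0$ and at most $2nL/\kappa$ validators validate $t$.

Now let the input be the unit vector $e_t$. Corrupt a uniformly random set of $\lfloor n/2\rfloor$ validators, and let them act as if $y=0$. Given the event above, this set contains all who validated $t$ with probability at least $3^{-2nL/\kappa}$. The two runs then coincide, and the protocol fails. Hence $(1/2-1/n)3^{-2nL/\kappa}\le1/n$, so $L=\Omega(\log n)$. □

## Appendix B: Upper Bound in Theorem 2

For $r=1$, everyone validates everything. Let $r\ge2$, run Algorithm 2, and put $\Lambda=L/M\ge\ln^{r+2}n$. For large $n$, we have $2k\le\Lambda\le M$.

*Resources.* Jobs of equal depth have disjoint model sets and disjoint pools. Thus each shard is assigned at most $L$ models per loop, and at most $2r\kappa/L\le H/2$ reserve shards are used. There are $O(\log^{r-1}n)$ jobs, and rule 1 costs at most $L$ for each. The load is therefore $O(L\log^{r-1}n)=O(n^{1/x}\log^{2r+1}n)$.

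*Forks.* In every job, each shard in $P_b$ forks at $|b|$ or more models smaller than $\min I$. This follows by induction on the depth. The old forks persist by Lemma 3(b). A shard entering the pool $(b,a)$ of $I_i$ also forks at $a$ or more models of $I_{i-1}$, because they were assigned to it and stayed open.

A shard used in rule 2 thus keeps $k-1$ forks below $\min I$. By Lemma 3(a), it cannot fork in $I$, so rule 2 closes all of $I$. By Lemmas 2 and 3(c), it only remains to show that the pool required by rule 2 exists.

*Choice of pattern.* Take a job of depth $r-1$ with more than $L$ models. Let $D_0=\kappa,D_1,\dots,D_{r-1}$ be the sizes of its ancestors and itself. All of them exceed $L$. Each reserve shard leaves at most $k-1$ models open, so
$$D_j\le(k-1)\lceil D_{j-1}/L\rceil\le 2kD_{j-1}/L\le D_{j-1}/M.\tag{2}$$
Define $u_j\ge0$ by $D_j=D_{j-1}M^{-1-u_j}$. Since $\kappa=M^x$ and $D_{r-1}>M$, we get $\sum_ju_j<x-r$. Hence $u$ is not a barrier. Fix an unblocked pattern $b$ of length $r-1$ and weight $k-1$.

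*Size of its pool.* Let $N_j$ be the size of the pool indexed by $(b_1,\dots,b_j)$ in the job of depth $j$ on this chain. Put
$$B_j=\frac{\kappa}{\ln^{j+1}n}\prod_{i\le j}(\Lambda M^{-u_i})^{b_i}
=\frac{D_j}{\ln^{j+1}n}\,\Lambda^{b_1+\dots+b_j}M^{\sigma_j(b)}.$$
For $j\ge1$ we have $\sigma_j(b)>0$. If $b_1+\dots+b_j=0$, then in fact $\sigma_j(b)\ge1$. In either case $\Lambda^{b_1+\dots+b_j}M^{\sigma_j(b)}\ge\Lambda$, so
$$B_j\ge D_j\ln^2n\qquad(1\le j\le r-1).\tag{3}$$

We prove $N_j=\Omega(B_j)$ by induction. It holds for $N_0=\lfloor H/2\rfloor$. For $j\ge1$, the job of depth $j$ is a piece $I_i$ with $i\ge1$, since $D_j>L$. Its pool is selected from a part containing
$$N\ge\lfloor N_{j-1}/(k\ell)\rfloor=\Omega(B_{j-1}/\ln n)$$
shards. If $b_j=0$, the whole part is selected, and the claim follows.

Otherwise, choose $J\subseteq I_{i-1}$ with $|J|=\lceil D_j/2\rceil$. This is possible because $|I_i|\le2|I_{i-1}|$. By (2) and $D_j>L$, we have $k\le|J|\le2kD_{j-1}/L$. Also $L|J|/D_{j-1}\ge\Lambda M^{-u_j}/2$. So Definition 1 with $a=b_j$ has $\mu=\Omega(B_j)$. By (3), this exceeds $12|J|\ln D_{j-1}$ for large $n$. Spreadness gives $N_j\ge\mu$, completing the induction.

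Finally, $N_{r-1}=\Omega(D_{r-1}\ln^2n)$, which is at least $D_{r-1}$ for large $n$. □

## Appendix C: Lower Bound in Theorem 2

Let $u$ attain the minimum in (1). Put $M=\kappa^{1/x}$ and $m_j=\lceil M^{1+u_j}\rceil$. Suppose that a protocol has load $L=\epsilon M$, where $\epsilon\to0$ along some sequence of values of $n$. We may assume that no validator validates a model twice.

We construct one simulated run that can be explained both by the input $0$ and by the input $e_t$.

### 1) The Simulated Run

Choose the following independently and uniformly:

- a target $t\in[\kappa]$;
- a color $\chi_j(s)\in[m_j]$ for each model $s$ and each $1\le j<r$;
- a type $g_v\in\{0,\dots,k-1\}$ for each validator $v$.

Initially $S_0=[\kappa]$ and all validators are *unmarked*. Once the coins of loop $j$ are drawn, let $Q_{v,j}$ be the set of models that an unmarked $v$ would validate in this loop if every answer were $0$. For a marked $v$, put $Q_{v,j}=\emptyset$.

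For $j<r$, define
$$\tilde S_j=\{s\in S_{j-1}:\chi_j(s)=\chi_j(t)\},\qquad \tilde b_{v,j}=|Q_{v,j}\cap\tilde S_j|.$$
For every $v$ with $\sigma_j(b_{v,1},\dots,b_{v,j-1},\tilde b_{v,j})\le0$, *discard* all of $Q_{v,j}\cap\tilde S_j$. Let $S_j$ be what remains of $\tilde S_j$, and put $b_{v,j}=|Q_{v,j}\cap S_j|$. In the last loop, put $S_r=S_{r-1}\cap\{t\}$.

With $S_j$ fixed, run every validator's program for loop $j$. A validation of a model in $S_j$ by a currently unmarked validator is a *hit*. At her $i$th hit overall, $v$ is answered $1$ if $g_v=i$, and she then becomes marked. Every other validation is answered $0$.

Each pattern $(b_{v,1},\dots,b_{v,j})$ stays unblocked. Indeed, either the new entry is $0$, or it is at most a value $\tilde b_{v,j}$ for which $\sigma_j>0$. Since $u$ is a barrier, the weight is at most $k-2$. Validator $v$ has at most $b_{v,j}$ hits in loop $j<r$, and at most one in loop $r$. Thus **every validator has at most $k-1$ hits.**

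### 2) The Target Survives and Is Rarely Hit

For $j<r$, the first $j$ loops depend on $t$ only through its first $j$ colors. Replace these colors by a fixed vector $\lambda$, and let $W(\lambda)$ be the set discarded in loop $j$. Every model in $W(\lambda)$ has colors $\lambda$, so
$$\Pr[t\text{ is discarded in loop }j]=\frac1\kappa\sum_\lambda\mathbb E|W(\lambda)|.\tag{4}$$

For fixed $\lambda$, the colors $\chi_i$ are independent of the past, which determines $Q_{v,i}$ and $S_{i-1}$. Conditionally on that past,
$$\Pr[\tilde b_{v,i}\ge a]\le\binom La m_i^{-a}\le\frac{(\epsilon M^{-u_i})^a}{a!}.$$
Since $b_{v,i}\le\tilde b_{v,i}$, summing over validators and over patterns of length $j$ gives
$$\mathbb E|W(\lambda)|\le n\sum_{b:\ \sigma_j(b)\le0}b_j\prod_{i\le j}\frac{(\epsilon M^{-u_i})^{b_i}}{b_i!}.$$
There are at most $2^jM^{j+u_1+\dots+u_j}$ vectors $\lambda$. So (4) is at most
$$\frac{2^jn}{\kappa}\sum_{b:\ \sigma_j(b)\le0}\frac{b_j\,\epsilon^{|b|}M^{\sigma_j(b)}}{b_1!\cdots b_j!}\le\frac{(2e)^jn}{\kappa}\,\epsilon .$$
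Hence $t\in S_r$ with probability $1-O(\epsilon)$.

The counting in (4) also applies to $Q_{v,j}\cap S_{j-1}$, with the first $j-1$ colors. For every $j\le r$, it gives
$$\Pr[t\in Q_{v,j}\cap S_{j-1}]\le\frac{m_1\cdots m_{j-1}L}{\kappa}\le\frac{2^rM^{x-1}L}{\kappa}=2^r\epsilon.\tag{5}$$
Therefore the number $Z$ of validators with a hit on $t$ satisfies $\mathbb EZ=o(n)$.

### 3) A Second Description of the Same Run

If the $i$th hit of $v$ is on $t$, put $\iota_v=i$, and obtain $g'_v$ from $g_v$ by interchanging the values $0$ and $\iota_v$. This is allowed because $\iota_v\le k-1$. For every other validator, put $g'_v=g_v$.

The run is reproduced exactly by the following *second rule*:

- A hit by $v$ on $t$ is answered $1$ if and only if $g'_v=0$.
- An $i$th hit by $v$ on another model is answered $1$ if and only if $g'_v=i$.

Fix $t$, the colors and the coins. Then $g'$ determines the run, hence all the $\iota_v$, and hence $g$. So $g\mapsto g'$ is a bijection of $\{0,\dots,k-1\}^n$. It follows that $g'$ is uniform and independent of $t$, the colors and the coins.

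Let $X$ and $X'$ count the zero entries of $g$ and $g'$. Then
$$X'-X=\sum_{v\text{ with a hit on }t}\big(\mathbf 1[g_v=\iota_v]-\mathbf 1[g_v=0]\big).$$
Within each loop, simulate the validators one at a time. At an $i$th hit, reveal only whether $g_v=i$, except that at a hit on $t$ we reveal $g_v$ entirely. Just before such a hit, $g_v$ is conditionally uniform on $\{0,\iota_v,\dots,k-1\}$. The summands are therefore martingale differences of absolute value at most $1$, and
$$\mathbb E(X'-X)^2\le\mathbb EZ=o(n).$$
Since $X$ is binomial with parameters $n$ and $1/k$, the central limit theorem gives $\Pr[\min(X,X')\ge n/k]=1/2-o(1)$.

Together with step 2, this shows that the event
$$\mathcal E=\{t\in S_r,\ \min(X,X')\ge n/k,\ Z<n/k\}$$
has probability $1/2-o(1)$.

### 4) Two Static Adversaries

The first adversary samples $t$, the colors and $g$ at the outset. It uses the input $0$ and corrupts $\{v:g_v\ne0\}$.

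The second samples $t$, the colors and $g'$ at the outset. It uses the input $e_t$, corrupts $\{v:g'_v\ne0\}$, and follows the second rule.

Each adversary computes the simulated run loop by loop and has its validators post the simulated messages. If its set would exceed $Rn$, it corrupts nobody.

Couple the two experiments through the bijection of step 3, and suppose that $\mathcal E$ holds. Both corrupted sets have size at most $(1-1/k)n\le Rn$. A validator with $g_v=0$ is always answered $0$, which is correct for the input $0$.

A validator with $g'_v=0$ is answered $0$ on every model other than $t$. If she validates $t$, she is still unmarked and $t\in S_j$, so she is answered $1$. Her answers are correct for the input $e_t$.

Both real executions thus coincide with the simulated run. Since $Z<X$, some validator has $g_v=g'_v=0$. She is honest in both executions and gives the same output in both, so one of them fails.

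The two failure probabilities sum to at least $1/2-o(1)$. One of them is at least $1/4-o(1)$, and averaging over $t$ fixes the input. As this holds along every sequence with $\epsilon\to0$, we conclude that $L_r=\Omega(n^{1/x})$. □

## Appendix D: Proof of Lemma 4

*Case $r=k-1$.* We may assume $r\ge2$. The pattern with $b_j=2$ and all other entries $1$ is blocked only if $u_j\ge j$.

Conversely, let $u_j=j$ for all $j$, and take a pattern of length $r-1$ and weight $r$. Put $E_j=\sum_{i\le j}(b_i-1)$, so that $E_{r-1}=1$. At the first $j$ with $E_j\ge1$,
$$\sum_{i\le j}(b_i-1)\,i=jE_j-\sum_{i<j}E_i\ge j.$$
So $u$ is a barrier, and $x=r+\binom r2=\binom k2$.

*Case $r=2$.* The only constraint is $(k-2)u_1\ge1$.

*Case $r=3$.* Let $u$ be a barrier. Blocking $(k-1,0)$ requires $(k-2)u_1\ge1$. Put $a=\lceil1/u_1\rceil\le k-2$ and $a'=k-2-a$.

A pattern with $b_1\le a$ has $\sigma_1>0$, so it must be blocked at the second step. Hence the affine function
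$$f(w)=(w-1)u_1+(k-2-w)u_2$$
is at least $2$ on $[0,a]$. In particular, $a'\ge1$.

If $a\le a'+1$, then
$$a'(u_1+u_2)=f(a)+(a'+1-a)u_1\ge\frac{k-1}a.$$
Otherwise $a>(k-1)/2$, and $f((k-1)/2)\ge2$ gives $u_1+u_2\ge4/(k-3)$. Both $aa'$ and $(k-1)(k-3)/4$ are at most $\lfloor(k-2)^2/4\rfloor$, so the claimed lower bound holds in either case.

For equality, take $a=\lceil(k-2)/2\rceil$, $a'=k-2-a$ and $u=\big(\frac1a,\frac{a+1}{aa'}\big)$. Patterns with $b_1>a$ are blocked at the first step. The others are blocked at the second, since $f$ is nonincreasing and $f(a)=2$. □

## Appendix E: Proof of Theorem 3

*Parts (a) and (b).* Run Algorithm 3. For large $K$ we have $\lceil\kappa/L\rceil\le H/2$, so there are enough shards. Each loop's shards are drawn after that loop's corruptions. By Lemma 2, all are good while in use, except with probability $rH/n^2\le1/n$.

Suppose that a loop starts with $D>L$ open models and leaves a set $J$ of $D'>L$ open. As in (2), $D'\le2kD/L$. By Lemma 3(a), no shard was assigned $k$ models of $J$. Spreadness with $a=k$ therefore forces
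$$c\lfloor H/2\rfloor(LD'/D)^k<12D'\ln\kappa .$$
We have $\kappa\ln\kappa/H=O(\ln^2n)$, $L\ge KM\ln n$ and $k\ge2$. For large $K$, the inequality thus implies
$$\frac{D'}\kappa\le\Big(\frac{D}{\kappa M}\Big)^{\beta}.$$

If more than $L$ models were open after loop $r-1$, iteration would bound their number by $\kappa M^{-(\beta+\dots+\beta^{r-1})}=M\le L$, a contradiction. So all models are closed by loop $r$, and Lemma 3(c) applies. The load is at most $rL$, which proves (a). In (b), $z(r,k)\ge\log_2\kappa$, so $M\le2$.

*Part (c).* Repeat Appendix C with $u_j=\beta^j-1$, and with $x$ replaced by $r+\sum_ju_j=z(r,k)$. Make one change: at the end of each loop $j<r$, every validator who has had a hit is marked, and both adversaries corrupt her if their budget allows.

A validator who is unmarked at the start of loop $j$ then has the pattern $(0,\dots,0)$. For $j<r$,
$$(k-1)u_j=1+\beta+\dots+\beta^{j-1}=j+\sum_{i<j}u_i .$$
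So the pattern $(0,\dots,0,b_j)$ has $\sigma_j\le0$ whenever $b_j\ge k$. Every validator again has at most $k-1$ hits, which was the only use of the barrier property. The estimates of step 2 and the bijection of step 3 are unchanged.

For $j<r$, each model other than $t$ receives the color $\chi_j(t)$ with probability $1/m_j$, independently of the past. By (5), a given validator therefore has a hit in loop $j$ with probability at most $2^r\epsilon+L/m_j=O(\epsilon)$. In loop $r$, (5) alone gives this bound.

With probability $1-o(1)$, it follows that $t\in S_r$ and that each adversary needs at most $(1-1/k+o(1))n$ corruptions. This is below $Rn$, because $1/(1-R)$ is not an integer.

In both experiments, every validator receives correct answers for as long as she is uncorrupted. With probability $1-o(1)$, some validator has type $0$ and no hits. She is never corrupted in either experiment and has the same view in both, so one of the two executions fails. Hence $L_r^{\rm ad}=\Omega(n^{1/z(r,k)})$. □
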